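# The variance of the pseudo inverse estimator of every order on every surrogate network

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that estimates a total treatment effect (TTE) under interference usually has only a surrogate for the true network. For this setting, Jiang, Deng, Wang and Wang (2024) proved that the first-order pseudo inverse estimator has variance $O(d^2/(np(1-p)))$ when outcomes are twice smooth. Here $d$ is the largest surrogate degree and $p$ is the treatment probability. They left higher orders open. We prove three results that need only bounded outcomes and bounded first differences. (1) For every order $\beta$ and every surrogate network, the standard deviation equals an explicit function of the mean outcomes, up to a remainder whose order is optimal. (2) This determines the worst-case variance on each network. It is always $O(d^{\beta+1}/n)$, and for $\beta\ge2$ it falls to $O(d^\beta/n)$ when neighborhoods have bounded overlap. Lower bounds valid for all estimators match these results. (3) Under a standard non-degeneracy condition, a plug-in variance estimator is ratio-consistent and the studentized estimator is asymptotically normal whenever $d\to\infty$ and $d=o(n)$, however many true edges the surrogate misses.

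## 1 Introduction

Online platforms run randomized experiments to predict what would happen if a feature were given to every user. When users influence one another, a comparison of treated and untreated users misses part of this total treatment effect. A correction requires some knowledge of who influences whom, and the network recorded by a platform is seldom the true one.

The pseudo inverse estimator, also called SNIPE (Cortez-Rodriguez et al., 2023; Eichhorn et al., 2024), corrects for interactions among up to $\beta$ neighbors. Jiang et al. (2024) analyzed the case $\beta=1$ on a surrogate network. Their main theorem bounds the variance by $O(d^2/(np(1-p)))$ under conditions on the first and second differences of the outcomes. They name two related open problems: extending the analysis to $\beta>1$, and removing the bias that missing edges and heterogeneous effects cause in their variance estimator.

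We address both problems with one inequality. It says that the outcomes may be replaced by their means, at a cost comparable to the variance that the estimator would have if its $n$ terms were independent. We make three contributions. (1) We prove this inequality, with an explicit constant, for all $\beta$, $p$ and surrogate networks, and without a condition on second differences (Theorem 1). Its order is optimal in $n$, $d$ and $\beta$ simultaneously (Proposition 1). (2) We find the worst-case variance on every network (Theorem 2), which contains the theorem of Jiang et al. as a special case. We also identify networks on which no estimator does better (Theorem 3). (3) We obtain consistent variance estimation and asymptotic normality with no bound on the degree of the true network (Theorems 4 and 5).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 treats bias and variance, and Section 5 treats inference. Section 6 works out examples and Section 7 concludes. Proofs are in the appendix.

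## 2 Related works

For a known network and polynomial outcomes of degree $\beta$, Cortez-Rodriguez et al. (2023) bound the variance of the pseudo inverse estimator by $O(d^{\beta+2}/n)$, for fixed $p$ and $\beta$. Eichhorn et al. (2024) treat clustered designs. Wang and Li (2025) add covariates and give a conservative variance estimator for sparse networks. Shankar et al. (2024) assume that a superset of each neighborhood is known. We use the framework of Jiang et al. (2024), which also allows true edges to be missing.

When $\beta=1$, the estimator is the sum of the usual estimators of direct and indirect effects. Li and Wager (2022) showed on random graphs that the level of the outcomes drives the variance of the latter. Lu, Li and Liu (2024) developed a design-based theory for dense networks, with variance of order $d^2/n$, a central limit theorem and a plug-in variance estimator. Yu, Zhao and Liu (2026) extend that theory to cross-fitting. These are the closest antecedents of Theorems 1 and 4, and for $\beta=1$ our variance estimator is a variant of that of Lu et al. They concern the first order, with an observed network that contains all interference. The preprint arXiv:2612.17582 studies graph misspecification in a random graph model. Our results are for all orders and for arbitrary fixed, misspecified networks.

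Park and Wager (2026) construct conservative variance estimators from known exposure sets. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax risk when the design may be chosen. We keep the Bernoulli design fixed.

Our tools come from discrete Malliavin calculus: the divergence operator, Mehler's formula and the Poincaré inequality (Privault, 2008; Krokowski et al., 2017). The gradient estimate in Lemma A.1 is a discrete form of the classical reverse Poincaré inequality. The normality proof follows the second-order Poincaré idea of Chatterjee (2009), and the lower bound uses Le Cam's method (Tsybakov, 2009). For a correctly specified network, the bound $O(d^{\beta+1}/n)$ follows from a folklore inequality for sums in which each variable enters at most $d$ terms. We claim no novelty for that special case or for its tightness on cliques.

## 3 Setup

There are $n$ units. Under the assignment $\vec z\in\{0,1\}^n$, unit $i$ has the fixed potential outcome $Y_i(\vec z)$. The target is
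$$
\mathrm{TTE}=\frac1n\sum_{i=1}^n\big[Y_i(\vec1)-Y_i(\vec0)\big].
$$

**Assumption 1 (Bounded outcomes).** $|Y_i(\vec z)|\le\bar Y$ for all $i$ and $\vec z$.

### 3.1 Surrogate Network

The analyst chooses an undirected network $\mathcal G$, with symmetric binary matrix $G$ and $G_{ii}=1$. Write
$$
\mathcal M_i=\{k:G_{ik}=1\},\qquad d_i=|\mathcal M_i|,\qquad d=\max_i d_i,\qquad m_{ij}=|\mathcal M_i\cap\mathcal M_j|.
$$
The true interference network is unknown and may be complete.

### 3.2 Potential Outcomes

Let $\psi_i^k(\vec z)=Y_i(\vec z_{-k},z_k=1)-Y_i(\vec z_{-k},z_k=0)$.

**Assumption 2 (Bounded influence).** There is a non-negative matrix $W=(w_{ik})$, with all row and column sums at most $L$, such that $|\psi_i^k(\vec z)|\le w_{ik}$ for all $i,k,\vec z$.

This is the first-difference part of Assumption 2 of Jiang et al. (2024), with $L=C_0^2$ in their notation. They require in addition that, for a constant $L'$,
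$$
|\psi_i^k(\vec z_{-l},z_l=1)-\psi_i^k(\vec z_{-l},z_l=0)|\le L'w_{ik}w_{il}\qquad(k\ne l).\tag{1}
$$
We use (1) only in Theorem 5(b). Assumption 2 allows, for example, $Y_i=f_i(\sum_kw_{ik}z_k)$ with any 1-Lipschitz $f_i$, so responses may have kinks or caps.

### 3.3 Design of Experiment

The $z_k$ are independent Bernoulli variables with mean $p\in(0,1)$. Put
$$
q=1-p,\qquad \chi_k=\frac{z_k-p}{\sqrt{pq}},\qquad \chi_S=\prod_{k\in S}\chi_k .
$$
The functions $\chi_S$ form an orthonormal basis. We write $Y$ for the vector of observed outcomes, $\mu=E(Y)$, and $\operatorname{sd}$ for standard deviation.

## 4 Estimator

For an integer $\beta\ge1$, the pseudo inverse estimator of order $\beta$ on $\mathcal G$ is
$$
\hat\tau=\frac1n\sum_{i=1}^nY_iH_i,\qquad
H_i=\sum_{\substack{S\subseteq\mathcal M_i\\1\le|S|\le\beta}}\gamma_{|S|}\chi_S,\qquad
\gamma_r=\frac{q^r-(-p)^r}{(pq)^{r/2}}.\tag{2}
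$$
For $\beta=1$ we have $H_i=\sum_{k\in\mathcal M_i}(z_k/p-(1-z_k)/q)$, which gives the estimator of Jiang et al. For $\beta\ge d$, (2) is the Horvitz–Thompson estimator on $\mathcal G$.

The weights $H_i$ have mean zero and the known covariance matrix $K$, where
$$
K_{ij}=\Gamma(m_{ij}),\qquad \Gamma(m)=\sum_{r=1}^\beta\gamma_r^2\binom mr .
$$

**Remark 1 (Effective order).** Let $b$ be the largest $r\le\beta$ with $\gamma_r\neq0$. Then $b=\beta-1$ if $p=1/2$ and $\beta$ is even, and $b=\beta$ otherwise. For fixed $\beta$ and $p$, we have $\Gamma(m)\asymp m^b$ over the integers $m\ge0$.

### 4.1 Bias

The next assumption is needed only to relate $E(\hat\tau)$ to the TTE.

**Assumption 3 (Missed influence).** $\frac1n\sum_i\sum_{k\notin\mathcal M_i}w_{ik}\le\delta$.

**Lemma 1.** *Under Assumptions 2 and 3, if each $Y_i$ is a polynomial of degree at most $\beta$, then $|E(\hat\tau)-\mathrm{TTE}|\le\delta$.*

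*Proof.* See Appendix A.2.

Interactions of order above $\beta$ cause further bias, which is the reason to consider $\beta>1$. The variance bounds below do not require polynomial outcomes.

### 4.2 Variance

Write $\sigma^2=\operatorname{Var}(\hat\tau)$ and split the estimator as
$$
\hat\tau=Q+R,\qquad Q=\frac1n\sum_i\mu_iH_i,\qquad R=\frac1n\sum_i(Y_i-\mu_i)H_i .
$$
The first term has mean zero and variance $\sigma_0^2=\mu^\top K\mu/n^2$. Our main result controls the second.

**Theorem 1 (Variance Expansion).** *Under Assumption 2, for every $n$, $p$, $\beta$ and $\mathcal G$,*
$$
|\sigma-\sigma_0|\le\operatorname{sd}(R)\le\rho,\qquad\text{where}\qquad
\rho=\frac{4L}{n}\min\Big\{\beta\sqrt{\operatorname{tr}K},\ \sqrt{\beta n\Gamma(d)}\Big\}.
$$

*Proof.* See Appendix A.3.

Since $\operatorname{tr}K=\sum_i\operatorname{Var}(H_i)$, the remainder behaves like a sum of uncorrelated terms. This holds even though the weights overlap and each outcome may depend on all $n$ treatments. For $\beta=1$, with average degree $\bar d=\sum_id_i/n$, the theorem reads
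$$
\left|\sigma-\frac{\|G\mu\|_2}{n\sqrt{pq}}\right|\le4L\sqrt{\frac{\bar d}{npq}} .\tag{3}
$$

The proof writes $Y_i-\mu_i=\sum_l\chi_la_{il}$, where $a_{il}$ is a smoothed version of $\psi_i^l$, and integrates by parts once. Smoothing gives $a_{il}$ a bounded gradient, which makes (1) unnecessary. The symmetry of $H_i$ in its arguments then offsets the overlap between neighborhoods.

**Theorem 2 (Worst-case Variance).** *Let $V(\mathcal G)=n^{-2}\sum_{i,j}\Gamma(m_{ij})$.*

*(a) For every $\mathcal G$, $p$ and $\beta$, the supremum of $\sigma$ over outcomes satisfying Assumptions 1 and 2 obeys*
$$
\bar Y\sqrt{V(\mathcal G)}\ \le\ \sup\sigma\ \le\ \bar Y\sqrt{V(\mathcal G)}+\rho\ \le\ (\bar Y+4\beta L)\sqrt{V(\mathcal G)} .
$$
*Moreover $V(\mathcal G)\le d\,\Gamma(d)/n$, with equality for disjoint cliques of size $d$.*

*(b) Suppose that Assumption 1 holds, and that the inequality $|\psi_i^k|\le w_{ik}$ of Assumption 2 is required only when $G_{ik}=0$. Then*
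$$
\sigma^2\le\big(\bar Y\sqrt d+L\sqrt{pq}\big)^2\,\frac{\Gamma(d)}n .
$$

*Proof.* See Appendix A.4.

We give two further lower bounds. The first shows that the order of $\rho$ cannot be reduced.

**Proposition 1.** *Let $p=1/2$, let $\mathcal G$ consist of disjoint cliques of size $d\ge3\beta$, and let $Y_i=Lz_i$. Then $\operatorname{sd}(R)\ge\rho/12$.*

*Proof.* See Appendix A.5.

The second applies to every estimator. Let $\mathcal F_\delta$ be the class of polynomial outcomes of degree at most $\beta$ that satisfy Assumptions 1–3.

**Theorem 3 (Minimax Lower Bound).** *Fix $\beta$, $p$ and $\bar Y,L>0$, and let $\delta\in[0,1]$. Suppose that $d_i=d$ for all $i$, and that the units can be partitioned into groups of size $g$ with a common $\mathcal M_i$ in each group. (The choice $g=1$ is always possible.) Then*
$$
\inf_T\ \sup_{\mathcal F_\delta}\ E\big(T(\vec z,Y)-\mathrm{TTE}\big)^2\ \ge\ c\left(\delta^2+\min\Big\{1,\frac{g\,d^{b}}n\Big\}\right),
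$$
*where $c>0$ depends only on $\beta,p,\bar Y,L$. If $\sum_{i,j}m_{ij}^b=O(ngd^b)$, then $\hat\tau$ truncated to $[-2\bar Y,2\bar Y]$ attains this rate.*

*Proof.* See Appendix A.6.

These results improve the main theorem of Jiang et al. (2024) in three ways.

1. For $\beta=1$ we have $\Gamma(d)=d/(pq)$, so Theorem 2(b) gives their bound. It needs neither (1) nor any restriction on influence along the edges of $\mathcal G$.
2. Formula (3) gives the leading term for the actual outcomes and network. The worst-case variance is of order $\sum_id_i^2/(n^2pq)$, so the mean squared degree replaces the squared maximum degree.
3. For all fixed $\beta$ and $p$, the worst-case variance is of order $n^{-2}\sum_{i,j}m_{ij}^b$. This is at most $d^{b+1}/n$. If $m_{ij}\le m_*$ for $i\ne j$, it is at most $(d^b+m_*^{b-1}d^2)/n$, because $\sum_jm_{ij}\le d^2$. On regular networks with bounded overlap, the second-order estimator therefore has the same worst-case rate as the first-order one.

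## 5 Inference

In this section $\beta$, $p$, $\bar Y$ and $L$ are fixed as $n\to\infty$. We interpret the results under the non-degeneracy condition
$$
\liminf_{n\to\infty}\frac{n\sigma^2}{d\,\Gamma(d)}>0.\tag{4}
$$
For $\beta=1$ this is Assumption 4 of Jiang et al. (2024). It implies $\rho/\sigma=O(d^{-1/2})$.

### 5.1 Variance Estimator

Replacing $\mu$ by the observed outcomes in $\sigma_0^2$ gives
$$
\hat\sigma^2=\frac1{n^2}\sum_{i,j}\Gamma(m_{ij})Y_iY_j .
$$
This is the variance of (2) when the assignment is redrawn and the observed outcomes are held fixed. In particular, it is never negative.

**Theorem 4.** *Under Assumption 2, $E(\hat\sigma-\sigma)^2\le(9\rho/8)^2$. Hence, under (4), $\hat\sigma/\sigma=1+O_p(d^{-1/2})$.*

*Proof.* See Appendix A.7.

Theorem 3 of Jiang et al. requires $d^6=o(n)$ and bounded third differences. It also leaves two bias terms, one from missing edges and one from heterogeneous effects. Under (4), the relative error of $\hat\sigma$ vanishes as soon as $d\to\infty$, whatever the value of $\delta$.

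### 5.2 Hypothesis Testing

**Theorem 5 (Asymptotic Normality).** *Suppose that Assumptions 1 and 2 hold and that*
$$
\frac{n^{3/2}\sigma^2}{d^{3/2}\,\Gamma(d)}\to\infty .\tag{5}
$$

*(a) If $\rho=o(\sigma)$, then $(\hat\tau-E\hat\tau)/\hat\sigma\Rightarrow N(0,1)$.*

*(b) If (1) holds with $L'$ fixed, then $(\hat\tau-E\hat\tau)/\sigma\Rightarrow N(0,1)$ and $\hat\sigma+\rho\ge(1-o_p(1))\sigma$.*

*Proof.* See Appendix A.8.

Under (4), condition (5) holds whenever $d=o(n)$. If also $d\to\infty$, part (a) shows that the interval $\hat\tau\pm\Phi^{-1}(1-\alpha/2)\hat\sigma$ covers $E(\hat\tau)$ with probability tending to $1-\alpha$.

Part (b) includes bounded $d$. It removes the requirement of a bounded true degree from Lemma 4 of Jiang et al. If a bound $L$ is known, using $\hat\sigma+\rho$ in place of $\hat\sigma$ gives a conservative interval. Under the hypotheses of Lemma 1, either interval is valid for the TTE after widening by $\delta$ on each side, and it can be inverted to test $\mathrm{TTE}=0$.

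## 6 Examples

**A network with a hub.** Let $\beta=1$ and fix $p$. Suppose that one unit has degree of order $\sqrt n$ and all others have bounded degree. The bound $O(d^2/n)$ does not tend to zero, while (3) gives $\sigma^2=O(1/n)$.

**All rates between $d^b/n$ and $d^{b+1}/n$.** Let $b\ge2$. Take a regular graph of girth at least five whose closed neighborhoods have size $d/g$. Replace each vertex by a clique of $g$ units and each edge by a complete bipartite graph. Then $m_{ij}=d$ within a clique and $m_{ij}\le2g$ otherwise, so
$$
\sum_jm_{ij}^b\le gd^b+(2g)^{b-1}d^2\le(1+2^{b-1})\,gd^b .
$$
By Theorem 3, the minimax risk is of order $\delta^2+\min\{1,gd^b/n\}$, and the truncated pseudo inverse estimator attains it. For $g=d$ the network is a union of cliques, and the conclusion also holds for $b=1$.

**The conditions for normality.** Let $\mathcal G$ be complete, $Y_i=1$, $\beta=2$ and $p\neq1/2$. Then (4) holds, but $\hat\tau/n\Rightarrow\gamma_2(Z^2-1)/2$ with $Z$ standard normal. So $d=o(n)$ cannot be omitted.

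Next let $\mathcal M_i=\{i\}$, $p=1/2$ and $Y_i=\chi_i|\bar z-1/2|$, where $\bar z$ is the treated fraction. Assumption 2 holds with $L=2$, and (4) holds. However, $\sqrt n\,\hat\tau=2\sqrt n\,|\bar z-1/2|\Rightarrow|Z|$. So for bounded $d$, condition (1) cannot simply be omitted.

## 7 Conclusion

Under bounded influence, the variance of the pseudo inverse estimator is governed by the mean outcomes and the overlaps of the surrogate neighborhoods, up to a remainder of optimal order. The quantity $V(\mathcal G)$ can be computed before an experiment, so it can be used to compare candidate networks and orders. After the experiment, $\hat\sigma$ provides a standard error that uses no knowledge of the true network.

The results have three limits. First, we do not remove the bias from interactions of order above $\beta$. Second, when $\sigma$ is of the same order as $\rho$, as happens for bounded $d$ or for $b\ge2$ with bounded overlap, we obtain only conservative intervals that depend on $L$. Third, Theorem 2 describes this estimator on every network, but Theorem 3 proves optimality among all estimators only on the networks it specifies.

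## A Proofs

### A.1 Notation and auxiliary lemmas

Put $s=\sqrt{pq}\le1/2$. For a function $f$ of $\vec z$, let
$$
f[S]=E(f\chi_S),\qquad \partial_kf=s\,\big(f(\vec z_{-k},z_k=1)-f(\vec z_{-k},z_k=0)\big).
$$
Thus $\partial_k\chi_S=\chi_{S\setminus k}$ if $k\in S$, and $\partial_k\chi_S=0$ otherwise. Assumption 2 says that $|\partial_kY_i|\le sw_{ik}$.

For an array $u$ of functions, $|u|$ is its pointwise Euclidean norm, $\|u\|^2=E|u|^2$, and $\nabla u$ is the array of all $\partial_ku$. Parseval's identity gives
$$
\operatorname{Var}(f)\le\|\nabla f\|^2=\sum_S|S|f[S]^2,\qquad \|\nabla^2f\|^2=\sum_S|S|(|S|-1)f[S]^2.\tag{A1}
$$
Let $f^{(k)}$ denote $f$ evaluated with $z_k$ flipped. Checking both values of $z_k$ gives the product rule
$$
\partial_k(fh)=h\,\partial_kf+f^{(k)}\partial_kh.\tag{A2}
$$
By Cauchy–Schwarz and the row and column bounds on $W$,
$$
\sum_l\Big(\sum_iw_{il}|x_i|\Big)^2\le L\sum_{l,i}w_{il}x_i^2\le L^2|x|^2\qquad(x\in\mathbb R^n).\tag{A3}
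$$
Let $\varphi(1)=0$ and $\varphi(m)=\sum_{r=2}^\beta\gamma_r^2\binom{m-2}{r-2}$ for $m\ge2$. This function is non-decreasing. For $l\in\mathcal M_i$ and $k\in\mathcal M_i\setminus\{l\}$,
$$
\|\partial_lH_i\|^2=\sum_{r=1}^\beta\gamma_r^2\binom{d_i-1}{r-1}\le\frac{\beta\Gamma(d)}d,\qquad
\|\partial_k\partial_lH_i\|^2=\varphi(d_i)\le\frac{2\beta^2\Gamma(d)}{d^2}.\tag{A4}
$$
All other first and second differences of $H_i$ vanish.

**Lemma A.1.** *Under Assumption 2, let $a_{il}=\sum_{S\ni l}|S|^{-1}Y_i[S]\chi_{S\setminus l}$. Then $a_{il}$ does not depend on $z_l$, and*
$$
Y_i-\mu_i=\sum_l\chi_la_{il},\qquad \partial_ka_{il}=\partial_la_{ik}.
$$
*At every $\vec z$, we have $|a_{il}|\le sw_{il}$ and $|\nabla a_{il}|\le\frac43sw_{il}$.*

*Proof.* The identities follow from the definition. For the bounds, fix $\vec z$ and $t\in[0,1)$. Let $\vec z\,'$ have independent Bernoulli coordinates with means $\pi_k=tz_k+(1-t)p$, and put $T_tf(\vec z)=Ef(\vec z\,')$. Since $T_t\chi_S=t^{|S|}\chi_S$,
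$$
a_{il}=\int_0^1T_t\partial_lY_i\,dt .
$$
This gives $|a_{il}|\le sw_{il}$.

The expectation $Ef(\vec z\,')$ is affine in $\pi_k$. Call its slope $c_k$. Then
$$
\partial_kT_tf(\vec z)=st\,c_k,\qquad \operatorname{Cov}(f(\vec z\,'),z_k')=\pi_k(1-\pi_k)c_k .
$$
Bessel's inequality for the independent variables $z'_k$ gives $\sum_k\pi_k(1-\pi_k)c_k^2\le\max|f|^2$. Concavity of $x(1-x)$ gives $\pi_k(1-\pi_k)\ge(1-t)s^2$. Hence
$$
|\nabla T_tf|\le\frac{t}{\sqrt{1-t}}\max|f| .
$$
Apply this to $f=\partial_lY_i$ and use $\int_0^1t(1-t)^{-1/2}dt=4/3$. ∎

**Lemma A.2.** *For any functions $v=(v_1,\dots,v_n)$,*
$$
\Big\|\sum_l(\chi_lv_l-\partial_lv_l)\Big\|^2\le s^{-2}\big(\|v\|^2+\|\nabla v\|^2\big).
$$

*Proof.* We have $\chi_l^2=1+\kappa\chi_l$ with $\kappa=(q-p)/s$, and $1+\kappa^2=(1-3pq)/s^2\le s^{-2}$. The coefficient of $\chi_S$ in the sum is therefore
$$
\sum_{l\in S}\big(v_l[S\setminus l]+\kappa v_l[S]\big).
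$$
By Cauchy–Schwarz, its square is at most $s^{-2}|S|\sum_{l\in S}(v_l[S\setminus l]^2+v_l[S]^2)$. Sum over $S$. Each $v_l[T]^2$ occurs exactly once, for $S=T\cup\{l\}$, and then $|S|\le1+|T|$. The claim follows from (A1). ∎

**Lemma A.3.** *For any functions $F_1,\dots,F_n$,*
$$
\operatorname{sd}\Big(\sum_iF_i\Big)\le\Big(d\sum_i\|F_i\|^2\Big)^{1/2}+\Big(\sum_k\Big\|\sum_{i\notin\mathcal M_k}\partial_kF_i\Big\|^2\Big)^{1/2}.
$$

*Proof.* The martingale differences of a function $f$ are
$$
\Delta_kf=\chi_kE(\partial_kf\mid z_1,\dots,z_{k-1}).
$$
They satisfy $\sum_k\|\Delta_kf\|^2=\operatorname{Var}(f)$ and $\|\Delta_kf\|\le\|\partial_kf\|$. Split $\sum_i\Delta_kF_i$ into the terms with $i\in\mathcal M_k$ and the rest, and apply Minkowski's inequality. For the first part,
$$
\sum_k\Big\|\sum_{i\in\mathcal M_k}\Delta_kF_i\Big\|^2\le d\sum_i\sum_k\|\Delta_kF_i\|^2\le d\sum_i\|F_i\|^2 .
$$
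For the second part, use $\|\Delta_kf\|\le\|\partial_kf\|$. ∎

### A.2 Proof of Lemma 1

Let $Y_i^\circ=E(Y_i\mid\vec z_{\mathcal M_i})=\sum_{S\subseteq\mathcal M_i}Y_i[S]\chi_S$. Since $\gamma_{|S|}=\chi_S(\vec1)-\chi_S(\vec0)$ and $Y_i$ has degree at most $\beta$,
$$
E(Y_iH_i)=Y_i^\circ(\vec1)-Y_i^\circ(\vec0).
$$
Changing the coordinates outside $\mathcal M_i$ one at a time gives
$$
|Y_i^\circ(\vec1)-Y_i(\vec1)|\le q\sum_{k\notin\mathcal M_i}w_{ik},\qquad
|Y_i^\circ(\vec0)-Y_i(\vec0)|\le p\sum_{k\notin\mathcal M_i}w_{ik}.
$$
Add these bounds and average over $i$. ∎

### A.3 Proof of Theorem 1

The inequality $|\sigma-\sigma_0|\le\operatorname{sd}(R)$ is the triangle inequality. Let $H=(H_1,\dots,H_n)$ and $J=\|\nabla H\|$. Each $H_i$ has mean zero and degree at most $\beta$, so (A1) gives
$$
\|H\|^2\le J^2\le\beta\operatorname{tr}K\le\beta n\Gamma(d),\qquad \|\nabla^2H\|^2\le(\beta-1)J^2.\tag{A5}
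$$

**Step 1. Integration by parts.** Put $v_l=\sum_ia_{il}H_i$. By Lemma A.1,
$$
nR=\sum_l\chi_lv_l=D+X,\qquad D=\sum_l(\chi_lv_l-\partial_lv_l),\qquad X=\sum_l\partial_lv_l .
$$
Because $a_{il}$ does not depend on $z_l$, we have $X=\sum_iX_i$ with $X_i=\sum_la_{il}\,\partial_lH_i$.

**Step 2. Bound on $D$.** Lemma A.1 and (A3) give $\|v\|\le sL\|H\|\le sLJ$. By (A2),
$$
\partial_kv_l=\sum_i\big(H_i\,\partial_ka_{il}+a_{il}^{(k)}\partial_kH_i\big).
$$
The bounds of Lemma A.1 hold at every assignment, so $|a_{il}^{(k)}|\le sw_{il}$. Taking the Euclidean norm over $k$ gives
$$
|\nabla v_l|\le s\sum_iw_{il}\Big(\tfrac43|H_i|+|\nabla H_i|\Big).
$$
By (A3), $\|\nabla v\|\le sL(\frac43\|H\|+J)\le\frac73sLJ$. Lemma A.2 now yields
$$
\|D\|\le\sqrt{1+\tfrac{49}9}\;LJ\le\tfrac83LJ.\tag{A6}
$$

**Step 3. The gradient of $X$.** By (A2) and the symmetry $\partial_ka_{il}=\partial_la_{ik}$,
$$
\partial_kX_i=B_{ik}+B'_{ik},\qquad
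B_{ik}=\sum_l\partial_lH_i\,\partial_la_{ik},\qquad
B'_{ik}=\sum_la_{il}^{(k)}\,\partial_k\partial_lH_i .
$$
Cauchy–Schwarz gives $|B_{ik}|\le|\nabla H_i|\,|\nabla a_{ik}|\le\frac23w_{ik}|\nabla H_i|$. By (A3),
$$
\sum_k\Big\|\sum_i|B_{ik}|\Big\|^2\le\big(\tfrac23LJ\big)^2.\tag{A7}
$$
The term $B'_{ik}$ vanishes unless $G_{ik}=1$. In that case (A4) and the row bound on $W$ give $\|B'_{ik}\|\le sL\sqrt{\varphi(d_i)}$.

**Step 4. The bound in terms of $\operatorname{tr}K$.** By Cauchy–Schwarz over $i\in\mathcal M_k$,
$$
\sum_k\Big\|\sum_iB'_{ik}\Big\|^2\le s^2L^2\sum_{i,k}G_{ik}\,d_k\,\varphi(d_i)\le s^2L^2\sum_id_i^2\varphi(d_i).
$$
The last step expands the inequality $\sum_{i,k}G_{ik}(d_i-d_k)(\varphi(d_i)-\varphi(d_k))\ge0$ and uses the symmetry of $G$. Next,
$$
d_i^2\varphi(d_i)\le2d_i(d_i-1)\varphi(d_i)=2\|\nabla^2H_i\|^2 .
$$
So by (A5), $\sum_k\|\sum_iB'_{ik}\|^2\le\frac12(\beta-1)L^2J^2$. Combining this with $\operatorname{sd}(X)\le\|\nabla X\|$, (A6) and (A7) gives
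$$
n\operatorname{sd}(R)\le\Big(\tfrac{10}3+\sqrt{\tfrac{\beta-1}2}\Big)LJ\le\sqrt{\tfrac{100}9+\tfrac12}\,\sqrt\beta\,LJ\le4L\beta\sqrt{\operatorname{tr}K}.
$$

**Step 5. The bound in terms of $\Gamma(d)$.** Apply Lemma A.3 with $F_i=X_i$. By (A4), $\|X_i\|\le sL\sqrt{\beta\Gamma(d)/d}$. For $i\notin\mathcal M_k$ we have $\partial_kX_i=B_{ik}$, so (A7) applies. Thus
$$
\operatorname{sd}(X)\le\tfrac12L\sqrt{\beta n\Gamma(d)}+\tfrac23LJ .
$$
With (A5) and (A6),
$$
n\operatorname{sd}(R)\le\big(\tfrac83+\tfrac12+\tfrac23\big)L\sqrt{\beta n\Gamma(d)}\le4L\sqrt{\beta n\Gamma(d)}.\qquad∎
$$

### A.4 Proof of Theorem 2

(a) The entries of $K$ are non-negative, so $\sigma_0^2\le\bar Y^2V(\mathcal G)$ and $\operatorname{tr}K\le n^2V(\mathcal G)$. The upper bounds then follow from Theorem 1. The constant outcomes $Y_i=\bar Y$ give the lower bound.

Since $\binom mr/m=\binom{m-1}{r-1}/r$, the ratio $\Gamma(m)/m$ is non-decreasing for $m\ge1$. Also $\sum_jm_{ij}=\sum_{k\in\mathcal M_i}d_k\le d^2$. Therefore
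$$
\sum_jK_{ij}\le\frac{\Gamma(d)}d\sum_jm_{ij}\le d\,\Gamma(d),\tag{A8}
$$
with equality for disjoint cliques of size $d$.

(b) Apply Lemma A.3 with $F_i=Y_iH_i$. We have $\|F_i\|^2\le\bar Y^2\Gamma(d)$. For $i\notin\mathcal M_k$, we have $|\partial_kF_i|=|H_i\,\partial_kY_i|\le sw_{ik}|H_i|$. By (A3),
$$
n\sigma\le\bar Y\sqrt{dn\Gamma(d)}+sL\sqrt{n\Gamma(d)}.\qquad∎
$$

### A.5 Proof of Proposition 1

For one clique, let $e_r$ be the sum of $\chi_S$ over its subsets of size $r$. At $p=1/2$, its units share the weight $H_i=2\sum_{r\le b,\ r\text{ odd}}e_r$. The clique contributes $\frac L2e_1H_i$ to $nR$.

The part of $e_1H_i$ of degree $b+1$ is $2(b+1)e_{b+1}$. Hence
$$
\operatorname{Var}(e_1H_i)\ge4(b+1)^2\binom d{b+1}=4(b+1)(d-b)\binom db .
$$
For $r\le d/3$ we have $\binom d{r-1}\le\frac12\binom dr$, so $\Gamma(d)\le\frac{16}3\binom db$. Using $b+1\ge\beta$ and $d-b\ge2d/3$, we get $\operatorname{Var}(e_1H_i)\ge\beta d\,\Gamma(d)/2$. The $n/d$ cliques are independent, so
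$$
\operatorname{Var}(R)\ge\frac{L^2\beta\,\Gamma(d)}{8n}=\frac{\rho^2}{128}.\qquad∎
$$

### A.6 Proof of Theorem 3

**Step 1. A testing bound.** Partition the units into groups indexed by $j$. Choose functions $h_j$ with $h_j(\vec1)-h_j(\vec0)=1$, and put $I=\sum_j\|h_j\|^2$. For $\theta\ge0$, consider the two models
$$
Y_i(\vec z)=\alpha_j\pm\theta h_j(\vec z)\qquad(i\text{ in group }j),
$$
whose TTEs are $\pm\theta$. Draw the baselines $\alpha_j$ independently of each other and of $\vec z$, with density $\eta^2$, where
$$
\eta(x)=\sqrt{2/\bar Y}\,\cos(\pi x/\bar Y)\,\mathbf 1\{|x|\le\bar Y/2\}.
$$
Let $P_\pm$ be the resulting laws of $(\vec z,Y)$. The function $\eta$ is absolutely continuous, so
$$
\int\big(\eta(x-u)-\eta(x+u)\big)^2dx\le4u^2\int(\eta')^2=\frac{4\pi^2u^2}{\bar Y^2}.
$$
Squared Hellinger distance is subadditive over products. Conditioning on $\vec z$ therefore gives
$$
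\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le\frac{4\pi^2\theta^2I}{\bar Y^2}.
$$
If $\theta\le\bar Y/(4\pi\sqrt I)$, the total variation distance is at most $1/2$. For any estimator $T$, the average of its two Bayes risks is then at least
$$
\frac12\int\big[(T-\theta)^2+(T+\theta)^2\big]\min(dP_+,dP_-)\ge\frac{\theta^2}2 .
$$
This bounds the minimax risk from below, provided all the models lie in $\mathcal F_\delta$.

**Step 2. The variance term.** Use the $n/g$ groups in the statement, with $h_j=H_i/\Gamma(d)$ for any $i$ in group $j$. Then $h_j(\vec1)-h_j(\vec0)=1$ and $I=n/(g\Gamma(d))$.

The weight $H_i$ is a sum of $O(d^b)$ bounded terms, of which $O(d^{b-1})$ contain any given variable. Since $\Gamma(d)\asymp d^b$, there is $C=C(\beta,p)$ such that $|h_j|\le C$ and $W=(C\theta/d)G$ bounds the influences. This matrix has row and column sums $C\theta$, and it vanishes off $\mathcal G$. So Step 1 applies with $\theta=c_1\min\{1,\sqrt{g\Gamma(d)/n}\}$ for a small enough constant $c_1>0$.

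**Step 3. The bias term.** Use a single group, with $h_1=n^{-1}\sum_k(z_k-p)$. Then $|h_1|\le1$ and $I\le1$, and we may take $w_{ik}=\theta/n$. So Step 1 applies with $\theta=c_2\delta$ for a small enough constant $c_2>0$. The larger of the two lower bounds is at least their average, which proves the stated inequality.

**Step 4. Attainment.** By Lemma 1, Theorem 2(a) and Remark 1, the mean squared error of $\hat\tau$ is at most $\delta^2+O(n^{-2}\sum_{i,j}m_{ij}^b)$. Since $|\mathrm{TTE}|\le2\bar Y$, truncation does not increase this error and also bounds it by $16\bar Y^2$. ∎

### A.7 Proof of Theorem 4

By (A1) and (A3), every $u\in\mathbb R^n$ satisfies
$$
\operatorname{Var}(u^\top Y)\le s^2\sum_k\Big(\sum_iw_{ik}|u_i|\Big)^2\le s^2L^2|u|^2.\tag{A9}
$$
We have $n\hat\sigma=|K^{1/2}Y|$ and $n\sigma_0=|K^{1/2}\mu|$. Applying (A9) to each row of $K^{1/2}$ gives
$$
\|\hat\sigma-\sigma_0\|\le\frac1n\|K^{1/2}(Y-\mu)\|\le\frac{sL}n\sqrt{\operatorname{tr}K}\le\frac\rho8 .
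$$
Combine this with $|\sigma-\sigma_0|\le\rho$. ∎

### A.8 Proof of Theorem 5

We use two published results.

- Hypercontractivity (O'Donnell, 2014, Chapter 10): a polynomial $f$ of degree at most $\beta$ satisfies $\|f\|_4\le C(\beta,p)\|f\|$, where $\|f\|_4=(Ef^4)^{1/4}$.
- The bound of Heyde and Brown (1970): let a mean-zero martingale have differences $\epsilon_l$, total variance $1$, and sum of conditional variances $\Lambda$. The Kolmogorov distance between its final value and $N(0,1)$ is at most an absolute constant times $(\sum_lE\epsilon_l^4+\operatorname{Var}\Lambda)^{1/5}$.

Below, $C$ depends only on $\beta,p,\bar Y,L,L'$.

**Step 1. Normality in (b).** Let $h_i=H_i/\sqrt{\Gamma(d)}$ and $F=\sum_iY_ih_i$, so that $\operatorname{Var}(F)=n^2\sigma^2/\Gamma(d)$. By (A4) and hypercontractivity,
$$
\|h_i\|_4\le C,\qquad \|\partial_lh_i\|_4\le\frac{CG_{il}}{\sqrt d},\qquad \|\partial_k\partial_lh_i\|_4\le\frac{CG_{ik}G_{il}}d .
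$$
For $k\ne l$, two applications of (A2) give
$$
\partial_k\partial_l(Y_ih_i)=h_i\,\partial_k\partial_lY_i+(\partial_lY_i)^{(k)}\partial_kh_i+(\partial_kY_i)^{(l)}\partial_lh_i+(Y_i^{(l)})^{(k)}\partial_k\partial_lh_i .
$$
Put $U=W+G/\sqrt d$, whose row and column sums are at most $C\sqrt d$. Assumptions 1 and 2, condition (1) and $\partial_l\partial_l=0$ imply
$$
\|\partial_lF\|_4\le C\sum_iU_{il}\le C\sqrt d,\qquad
\sum_l\|\partial_k\partial_lF\|_4\le C\sum_{i,l}U_{ik}U_{il}\le Cd .
$$

The martingale differences of $F$ are $\chi_l\xi_l$, where $\xi_l=E(\partial_lF\mid z_1,\dots,z_{l-1})$. Their conditional variances are $\xi_l^2$, and $\sum_lE(\chi_l\xi_l)^4\le Cnd^2$.

For $k<l$, the function $\partial_k\xi_l$ is a conditional expectation of $\partial_k\partial_lF$. For $k\ge l$ it is zero. Flipping one coordinate changes an $L^4$ norm by at most a factor depending on $p$. Hence
$$
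\Big\|\partial_k\sum_l\xi_l^2\Big\|\le\sum_l\|\xi_l+\xi_l^{(k)}\|_4\,\|\partial_k\xi_l\|_4\le Cd^{3/2}.
$$
By (A1), $\operatorname{Var}(\sum_l\xi_l^2)\le Cnd^3$. The Kolmogorov distance between $(\hat\tau-E\hat\tau)/\sigma$ and $N(0,1)$ is therefore at most
$$
C\left(\frac{nd^3}{\operatorname{Var}(F)^2}\right)^{1/5}=C\left(\frac{d^3\,\Gamma(d)^2}{n^3\sigma^4}\right)^{1/5},
$$
which tends to zero by (5).

**Step 2. The one-sided bound in (b).** Choose a unit vector $u$ with $u^\top K^{1/2}\mu=n\sigma_0$. Then
$$
\hat\sigma\ge\sigma_0+n^{-1}u^\top K^{1/2}(Y-\mu).
$$
By (A8), the largest eigenvalue of $K$ is at most $d\,\Gamma(d)$. By (A9), the last term has mean zero and variance at most $L^2d\,\Gamma(d)/n^2$, which is $o(\sigma^2)$ by (5). Since $\sigma_0+\rho\ge\sigma$, the claim follows.

**Step 3. Part (a).** If $\rho=o(\sigma)$, then $\sigma_0/\sigma\to1$ by Theorem 1. The constant outcomes $Y_i\equiv\mu_i$ thus satisfy all hypotheses of part (b), and their estimator is $Q$. So $Q/\sigma_0\Rightarrow N(0,1)$. Theorem 1 gives $R-E(R)=o_p(\sigma)$, and Theorem 4 gives $\hat\sigma/\sigma\to1$ in probability. Slutsky's lemma completes the proof. ∎
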